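\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Mob}{Mob}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Free self-normalized sums]{A Short Proof of the Limit Theorem for Free Self-normalized Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Neufeld's theorem on the rate at which self-normalized sums of free centered self-adjoint bounded random variables, in a space with a faithful trace, approach Wigner's semicircle law. The proof compares spectral projections and needs no smoothing inequality. It includes the required free Berry--Esseen estimate and removes the logarithmic factors from the rate. For unbounded variables with finite fourth moments, the same method bounds the Kolmogorov distance by a constant times the square root of the fourth Lyapunov fraction, whenever the self-normalized sum is defined. If these variables are identically distributed, this improves the rate $n^{-1/4}$ to $n^{-1/2}$.
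\end{abstract}

\maketitle

\section{Introduction}

To free self-adjoint random variables $X_1, X_2, \dots$ we associate
\begin{align*}
S_n := \sum_{i=1}^n X_i, \qquad V_n := \Big(\sum_{i=1}^n X_i^2\Big)^{1/2}, \qquad U_n := V_n^{-1/2} S_n V_n^{-1/2}.
\end{align*}
The \emph{self-normalized sum} $U_n$ is defined when $V_n$ is invertible, and its distribution is then denoted by $\mu_n$. Neufeld \cite{NeuSNS} estimated the Kolmogorov distance
\begin{align*}
\Delta(\mu_n,\omega) := \sup_{x \in \mathbb{R}} \big|\mu_n((x,\infty)) - \omega((x,\infty))\big|
\end{align*}
to Wigner's semicircle law $\omega(dx) = \frac{1}{2\pi}\sqrt{4-x^2}\,\mathbf{1}_{[-2,2]}(x)\,dx$. This note proves her estimates, in a stronger form, by a shorter and more elementary argument.

\subsection{The classical setting}

For i.i.d.\ real random variables, Gin\'e, G\"otze, and Mason \cite{GGM} characterized the asymptotic normality of $S_n/V_n$. Berry--Esseen bounds are due to Bentkus and G\"otze \cite{BG} and, for non-identical distributions, to Bentkus, Bloznelis, and G\"otze \cite{BBG}.

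We borrow two elementary devices from classical probability. The first is the union bound $\mathbb{P}(\xi+\eta>0) \le \mathbb{P}(\xi>0)+\mathbb{P}(\eta>0)$, which underlies Slutsky's theorem. The second is to write the event $\{S_n/V_n > x\}$ as $\{S_n - xV_n>0\}$ and, after scaling so that $V_n$ is close to $1$, to replace $V_n$ by $(1+V_n^2)/2$. This produces a sum of independent variables; see \cite{JSW,PLS}. Both devices remain available for non-commuting operators in the presence of a trace.

\subsection{The free setting -- Main results}

Assume that $\varphi(X_i)=0$ and $\varphi(X_i^2)=\sigma_i^2$. As in \cite{NeuSNS}, put
\begin{align*}
B_n^2 := \sum_{i=1}^n \sigma_i^2, \qquad L_{kn} := \frac{\sum_{i=1}^n \varphi(|X_i|^k)}{B_n^k}, \qquad L_{S,kn} := \frac{\sum_{i=1}^n \|X_i\|^k}{B_n^k}.
\end{align*}
The letter $C$ stands for absolute constants that may change from line to line. Our main result concerns bounded variables.

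\begin{theorem}\label{thm:bounded}
Let $(X_i)_{i\in\mathbb{N}}$ be free centered self-adjoint elements of a $C^*$-probability space $(\mathcal{A},\varphi)$, where $\varphi$ is a faithful trace. If $B_n^2>0$ and $L_{S,4n}<1/16$, then $U_n$ is well-defined in $\mathcal{A}$ and
\begin{align*}
\Delta(\mu_n,\omega) \le C L_{S,4n}^{1/2}, \qquad \|U_n\| \le 2 + \frac{\max_{i\le n}\|X_i\|}{B_n} + 19 L_{S,4n}^{1/2}.
\end{align*}
If $L_{S,4n}\to 0$, then $\mu_n$ converges weakly to $\omega$, and every moment of $\mu_n$ converges to the corresponding moment of $\omega$.
\end{theorem}

In \cite[Theorem 1.1]{NeuSNS}, the bound on $\Delta(\mu_n,\omega)$ is
\begin{align*}
C\max\big\{ |\log L_{S,3n}|\, L_{S,3n},\ |\log L_{S,4n}|\, L_{S,4n}^{1/2}\big\},
\end{align*}
under the further assumption $L_{S,3n}<1/(2e)$. Since $|\log L_{S,4n}|>1$, Theorem \ref{thm:bounded} contains that theorem in full. It also contains \cite[Corollaries 1.2 and 1.3]{NeuSNS}.

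The only earlier proof of the rate known to us is the one in \cite{NeuSNS}. It establishes two versions of Bai's smoothing inequality, estimates $(zV_n-S_n)^{-1}$ near the real axis, and quotes a free Berry--Esseen theorem from \cite{NeuW}. We show instead that $\|U_n - S_n/B_n\|\le 19L_{S,4n}^{1/2}$ and apply the union bound. A reader who grants the results quoted in \cite{NeuSNS} thus recovers her theorem from Sections \ref{sec:slutsky} and \ref{sec:bounded} alone.

We also prove the Berry--Esseen estimate that we need. Here the closest work is that of Maejima and Sakuma \cite{MS}, who improved on \cite{CG,NeuW} by showing that $S_n/B_n$ is within $CL_{3n}$ of $\omega$. They derive a perturbed semicircle equation from the $R$-transform, at some distance from the real axis, and then use Bai's inequality. We use the same equation, but observe that it holds in the whole upper half-plane because the perturbation has real Taylor coefficients. One can then compare densities directly, in the spirit of the superconvergence theorem of Bercovici and Voiculescu \cite{BV95}.

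With the second classical device, the method extends to unbounded variables.

\begin{theorem}\label{thm:unbounded}
Let $(\mathcal{A},\varphi)$ be a tracial $W^*$-probability space, and let $(X_i)_{i\in\mathbb{N}}$ be free centered self-adjoint elements of $\mathcal{L}^4(\mathcal{A},\varphi)$ with $B_n^2>0$. Then $U_n$ is well-defined in the algebra $\Aff(\mathcal{A})$ of affiliated operators if $L_{4n}\le 1/128$. It is also well-defined for all large $n$ under Lindeberg's condition
\begin{align}\label{eq:lindeberg}
\lim_{n\to\infty} \frac{1}{B_n^2}\sum_{i=1}^n \int_{|t|>\delta B_n} t^2\,\mu_{X_i}(dt) = 0 \quad\text{for all } \delta>0,
\end{align}
where $\mu_{X_i}$ is the distribution of $X_i$. Whenever $U_n$ is well-defined,
\begin{align*}
\Delta(\mu_n,\omega) \le C L_{4n}^{1/2}.
\end{align*}
In particular, $\mu_n$ converges weakly to $\omega$ if $L_{4n}\to0$.
\end{theorem}

As $\Delta\le1$, this implies \cite[Theorem 1.4]{NeuSNS}, which gives the bound $C(L_{4n}^{1/4}+\sqrt{n}L_{4n}^{3/4}+nL_{4n}^{5/4})$ under \eqref{eq:lindeberg}, and weak convergence if moreover $\sqrt{n}L_{4n}\to0$. For identically distributed variables of variance one we have $L_{4n}=\varphi(X_1^4)/n$, and we obtain the following.

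\begin{cor}\label{cor:id}
In Theorem \ref{thm:unbounded}, let the $X_i$ be identically distributed with variance one. For $n\ge128\varphi(X_1^4)$, the sum $U_n$ is well-defined and
\begin{align*}
\Delta(\mu_n,\omega)\le C\,\frac{\varphi(X_1^4)^{1/2}}{\sqrt{n}}.
\end{align*}
\end{cor}

The rate in \cite[Corollary 1.5]{NeuSNS} is $n^{-1/4}$, and \cite[Remark 5.9]{NeuSNS} suggests that it is not optimal. The order $n^{-1/2}$ cannot be improved in general; see Remark \ref{rem:sharp}.

\subsection*{Organization}
Section \ref{sec:prelim} lists the standard facts that we use and proves two estimates for sums of free bounded variables. Section \ref{sec:slutsky} treats the union bound. Theorems \ref{thm:bounded} and \ref{thm:unbounded} are proved in Sections \ref{sec:bounded} and \ref{sec:unbounded}, respectively.

\section{Preliminaries}\label{sec:prelim}

Our terminology follows \cite{NS}. The distribution of a self-adjoint random variable $T$ is denoted by $\mu_T$.

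\subsection{Bounded random variables}

The following inequality is due to Voiculescu \cite[Lemma 3.2]{Voi}. We include the usual proof.

\begin{lem}\label{lem:norm}
Let $a_1,\dots,a_n$ be free centered self-adjoint elements of a $C^*$-probability space with faithful $\varphi$. Then
\begin{align*}
\Big\|\sum_i a_i\Big\| \le \max_i\|a_i\| + 2\Big(\sum_i\varphi(a_i^2)\Big)^{1/2}.
\end{align*}
\end{lem}

\begin{proof}
The unital $C^*$-algebra generated by the $a_i$ acts isometrically on its GNS space. This space is the closed span of $1$ and the words $b_1\cdots b_m$, where $b_j$ is a centered polynomial in $a_{i_j}$ and $i_j\ne i_{j+1}$. Let $P_i$ project onto the closed span of the words with $i_1=i$. By freeness, the ranges of the $P_i$ are orthogonal to each other and to $1$. Hence $b(1-P_i)=P_ib(1-P_i)$ for every centered polynomial $b$ in $a_i$.

Put $c_i:=a_i(1-P_i)$ and $c:=\sum_ic_i$. The choices $b=a_i$ and $b=a_i^2-\varphi(a_i^2)$ give $c_i=P_ic_i$ and $c_i^*c_i=\varphi(a_i^2)(1-P_i)$. Therefore
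\begin{align*}
\sum_i a_i=\sum_iP_ia_iP_i+c+c^*, \qquad c^*c=\sum_ic_i^*c_i\le\sum_i\varphi(a_i^2).
\end{align*}
The block diagonal operator $\sum_iP_ia_iP_i$ has norm at most $\max_i\|a_i\|$.
\end{proof}

\subsection{Unbounded random variables}\label{sec:aff}

A tracial $W^*$-probability space is a von Neumann algebra $\mathcal{A}$ with a faithful normal tracial state $\varphi$. By the GNS construction, every $C^*$-probability space with a faithful trace embeds into such a space, with the same norms and distributions.

We use the following standard facts; see \cite{Nel,FK,BV93}. The closed densely defined operators affiliated with $\mathcal{A}$ form a $*$-algebra $\Aff(\mathcal{A})$, which contains all Borel functions of its self-adjoint elements. Its positive elements form a proper convex cone, invariant under $T\mapsto A^*TA$. For $Y\in\Aff(\mathcal{A})$, the support projections of $Y^*Y$ and $YY^*$ have equal trace. For projections, $\varphi(p\vee q)\le\varphi(p)+\varphi(q)$. Finally, $\mathcal{L}^p(\mathcal{A},\varphi)$ consists of the $T\in\Aff(\mathcal{A})$ with $\varphi(|T|^p)<\infty$, and free centered elements of $\mathcal{L}^2(\mathcal{A},\varphi)$ are orthogonal. In the proof of Theorem \ref{thm:bounded}, all random variables are bounded.

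\subsection{A rate of convergence in the free CLT}

The free cumulants of a bounded self-adjoint $Y$ are the real numbers
\begin{align*}
\kappa_k(Y)=\sum_{\pi\in NC(k)}\Mob(\pi,1_k)\prod_{I\in\pi}\varphi(Y^{|I|}),
\end{align*}
where $\Mob$ is the M\"obius function of the lattice $NC(k)$ of non-crossing partitions. We recall their basic properties from \cite[Lectures 10--13]{NS}. The first two are the mean and the variance, and each $\kappa_k$ is additive over free summands. The Cauchy transform $G(z)=\int(z-t)^{-1}\mu_Y(dt)$ satisfies
\begin{align}\label{eq:R}
z=\frac{1}{G(z)}+\sum_{k\ge1}\kappa_k(Y)G(z)^{k-1}
\end{align}
for large $|z|$. Both $|NC(k)|$ and $|\Mob(\pi,1_k)|$ are at most $4^k$, so that H\"older's inequality gives
\begin{align}\label{eq:cumulant}
|\kappa_k(Y)|\le16^k\varphi(|Y|^k).
\end{align}

\begin{prop}\label{prop:BE}
Let $Y_1,\dots,Y_n$ be free and self-adjoint with $\|Y_i\|\le\tau:=1/64$, and let $Y:=\sum_iY_i$. Then
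\begin{align}\label{eq:BE}
\Delta(\mu_Y,\omega)\le C\Big(|\kappa_1(Y)|+|\kappa_2(Y)-1|+\sum_i\varphi(|Y_i|^3)\Big).
\end{align}
\end{prop}

The use of the circle $|w|=2$ as a barrier in the following proof also appears in \cite[Lemma 5.1]{MS}.

\begin{proof}
By additivity and \eqref{eq:cumulant}, we have $|\kappa_k(Y)|\le\tau^{-3}4^{-k}\sum_i\varphi(|Y_i|^3)$ for $k\ge3$. Hence
\begin{align*}
r(w):=\sum_{k\ge1}\kappa_k(Y)w^{k-1}-w
\end{align*}
is analytic for $|w|<4$, and $\varepsilon:=\max_{|w|\le2}(|r(w)|+|r'(w)|)$ is bounded by the right-hand side of \eqref{eq:BE}. We show that $\Delta(\mu_Y,\omega)\le4\varepsilon$, and may assume $\varepsilon\le1/4$. Since $r$ is real on $[-2,2]$, we have $|\Im r(w)|\le\varepsilon|\Im w|$ for $|w|\le2$.

Let $G$ be the Cauchy transform of $\mu_Y$, and note that $\Im G(z)<0$ for $\Im z>0$. We claim that
\begin{align}\label{eq:global}
|G(z)|<2 \quad\text{and}\quad z=\frac{1}{G(z)}+G(z)+r(G(z)) \qquad\text{whenever } \Im z>0.
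\end{align}
By \eqref{eq:R}, this holds for large $\Im z$. Move $z$ down a vertical line. By the identity theorem, the equation persists as long as $|G(z)|\le2$. At a first point with $|G(z)|=2$ it would give the contradiction
\begin{align*}
0<\Im z=\tfrac34\Im G(z)+\Im r(G(z))\le\big(\tfrac34-\varepsilon\big)\Im G(z)<0.
\end{align*}
This proves \eqref{eq:global}.

The Cauchy transform of $\omega$ satisfies $G_\omega^2-zG_\omega+1=0$, whereas $G^2-zG+1=-G\,r(G)$. Subtraction gives
\begin{align*}
(G-G_\omega)(G+G_\omega-z)=-G\,r(G).
\end{align*}
As $G$, $G_\omega$, and $-z$ all have negative imaginary part, $|G-G_\omega|\le2\varepsilon/|\Im G_\omega|$. Since $G$ is bounded, $\mu_Y$ has a density $f$. Writing $f_\omega$ for the density of $\omega$, we obtain by Stieltjes inversion
\begin{align*}
|f(x)-f_\omega(x)|\le\frac{4\varepsilon}{\pi\sqrt{4-x^2}} \qquad\text{for almost every } x\in(-2,2).
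\end{align*}
Because $\omega$ is carried by $[-2,2]$, every Borel set $E$ satisfies $\omega(E)-\mu_Y(E)\le\int_{-2}^2|f-f_\omega|\le4\varepsilon$. Applying this also to the complement of $E$ gives $|\omega(E)-\mu_Y(E)|\le4\varepsilon$.
\end{proof}

\section{A variation of Slutsky's theorem}\label{sec:slutsky}

Let $(\mathcal{A},\varphi)$ be a tracial $W^*$-probability space. For self-adjoint $T\in\Aff(\mathcal{A})$, write $T_\pm$ for its positive and negative parts, and put
\begin{align*}
N(T):=\varphi\big(\mathbf{1}_{(0,\infty)}(T)\big), \qquad\text{so that}\qquad N(T-x)=\mu_T((x,\infty)).
\end{align*}
The union bound for $N$ is a form of Weyl's eigenvalue inequality and does not require freeness. Its proof is a standard argument with projections; compare \cite[Section 2]{FK} and \cite[Section 3]{BV93}.

\begin{lem}\label{lem:union}
For self-adjoint $T_1,T_2\in\Aff(\mathcal{A})$, we have $N(T_1+T_2)\le N(T_1)+N(T_2)$.
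\end{lem}

\begin{proof}
Let $T:=T_1+T_2$, $p:=\mathbf{1}_{(0,\infty)}(T)$, $q_j:=\mathbf{1}_{(-\infty,0]}(T_j)$, and $e:=p\wedge q_1\wedge q_2$. Then
\begin{align*}
0\le eT_+e=eTe=eT_1e+eT_2e\le0.
\end{align*}
Thus $T_+^{1/2}e=0$. Since $T_+^{1/2}$ is injective on the range of $p$, it follows that $e=0$. Hence
\begin{align*}
1=\varphi(1-e)\le\varphi(1-p)+\varphi(1-q_1)+\varphi(1-q_2)=1-N(T)+N(T_1)+N(T_2),
\end{align*}
which is the claim.
\end{proof}

\begin{cor}\label{cor:slutsky}
For self-adjoint $T,Q\in\Aff(\mathcal{A})$ and $t\ge0$, we have
\begin{align*}
\Delta(\mu_{T+Q},\omega)\le\Delta(\mu_T,\omega)+\frac{t}{\pi}+\mu_{|Q|}((t,\infty)).
\end{align*}
\end{cor}

\begin{proof}
For every $x\in\mathbb{R}$, two applications of Lemma \ref{lem:union} give
\begin{align*}
N(T-x-t)-N(-Q-t)\le N(T+Q-x)\le N(T-x+t)+N(Q-t).
\end{align*}
Now use $N(\pm Q-t)\le\mu_{|Q|}((t,\infty))$ and $f_\omega\le1/\pi$.
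\end{proof}

\section{Bounded self-normalized sums: Proof of Theorem \ref{thm:bounded}}\label{sec:bounded}

Dividing $X_1,\dots,X_n$ by $B_n$ changes neither $U_n$ nor the Lyapunov fractions. In this section and the next we therefore assume $B_n=1$. Then, using the Cauchy--Schwarz inequality for the second estimate,
\begin{align}\label{eq:moments}
\sum_i\varphi\big((X_i^2-\sigma_i^2)^2\big)\le L_{4n}, \qquad \sum_i\varphi(|X_i|^3)\le L_{4n}^{1/2}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Put $\lambda:=L_{S,4n}^{1/2}<1/4$. Then $L_{4n}\le\lambda^2$ and $\|X_i^2-\sigma_i^2\|\le\|X_i\|^2\le\lambda$. Lemma \ref{lem:norm}, applied to the $X_i$ and to the $X_i^2-\sigma_i^2$, yields
\begin{align*}
\|S_n\|\le2+\max_i\|X_i\|\le\tfrac52, \qquad \|V_n^2-1\|\le3\lambda<\tfrac34.
\end{align*}
So $V_n^2\ge1/4$, the elements $W:=(V_n^2)^{-1/4}$ and $U_n=WS_nW$ exist in $\mathcal{A}$, and $\|W\|\le\sqrt2$. For $s\ge1/4$ we have
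\begin{align*}
|s-1|=|s^{-1/4}-1|\,\big(s^{1/4}+s^{1/2}+s^{3/4}+s\big)\ge|s^{-1/4}-1|,
\end{align*}
whence $\|W-1\|\le3\lambda$. It follows that
\begin{align*}
\|U_n-S_n\|=\|(W-1)S_nW+S_n(W-1)\|\le3\lambda\cdot\tfrac52\cdot(\sqrt2+1)\le19\lambda.
\end{align*}
This gives the bound on $\|U_n\|$. Embed $\mathcal{A}$ into a tracial $W^*$-probability space and apply Corollary \ref{cor:slutsky} with $T=S_n$, $Q=U_n-S_n$, and $t=19\lambda$. We get
\begin{align*}
\Delta(\mu_n,\omega)\le\Delta(\mu_{S_n},\omega)+\frac{19\lambda}{\pi}.
\end{align*}
If $\lambda\le\tau^2$, then $\|X_i\|\le\tau$, and Proposition \ref{prop:BE} and \eqref{eq:moments} give $\Delta(\mu_{S_n},\omega)\le C\lambda$. Otherwise $\Delta(\mu_{S_n},\omega)\le1\le\tau^{-2}\lambda$. In both cases $\Delta(\mu_n,\omega)\le C\lambda$.

If $L_{S,4n}\to0$, this bound implies weak convergence. Since $\|U_n\|\le8$ for all large $n$, the moments converge as well.
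\end{proof}

\begin{rem}\label{rem:sharp}
Suppose that, before rescaling, the $X_i$ have a common compactly supported distribution with mean zero, variance one, and third moment $m_3\ne0$. Then $V_n^{-1}=1-\frac12(V_n^2-1)+O(1/n)$ in norm, and so
\begin{align*}
\varphi(U_n)=\varphi(S_nV_n^{-1})=-\frac{m_3}{2\sqrt n}+O(1/n).
\end{align*}
For large $n$, both $\mu_n$ and $\omega$ are supported in $[-8,8]$, so integration by parts gives $|\varphi(U_n)|\le16\Delta(\mu_n,\omega)$. Hence $\Delta(\mu_n,\omega)$ is exactly of order $n^{-1/2}$.
\end{rem}

\section{Unbounded self-normalized sums: Proof of Theorem \ref{thm:unbounded}}\label{sec:unbounded}

We now work in the setting of Theorem \ref{thm:unbounded}, still with $B_n=1$. Three lemmata prepare the proof. The first ensures that $U_n$ exists.

\begin{lem}\label{lem:invertible}
If $\sum_i\int_{|t|>1/8}t^2\,\mu_{X_i}(dt)\le1/2$, then $V_n^2\ge1/5$.
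\end{lem}

\begin{proof}
The variables $Y_i:=X_i^2\,\mathbf{1}_{[-1/8,1/8]}(X_i)$ are free, with $0\le Y_i\le1/64$, $\sum_i\varphi(Y_i)\ge1/2$, and $\sum_i\varphi(Y_i^2)\le1/64$. Lemma \ref{lem:norm} for the $Y_i-\varphi(Y_i)$ gives $V_n^2\ge\sum_iY_i\ge\frac12-\frac1{64}-\frac14\ge\frac15$.
\end{proof}

The second is Sylvester's law of inertia, which lets us clear the denominator of $U_n$. A version for bounded operators in a von Neumann algebra with a trace is \cite[Proposition 9]{SS}.

\begin{lem}\label{lem:inertia}
If $T\in\Aff(\mathcal{A})$ is self-adjoint and $A$ is invertible in $\Aff(\mathcal{A})$, then $N(A^*TA)=N(T)$.
\end{lem}

\begin{proof}
With $Y:=T_+^{1/2}A$ we have $A^*TA=Y^*Y-A^*T_-A$. The support projection of $YY^*$ lies under that of $T_+$. Hence Lemma \ref{lem:union} gives $N(A^*TA)\le N(Y^*Y)=N(YY^*)\le N(T)$. For the reverse inequality, replace $T$ and $A$ by $A^*TA$ and $A^{-1}$.
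\end{proof}

The third extends Proposition \ref{prop:BE} by truncation. It is essentially \cite[Lemma 7.1]{MS}. Put $h(t):=\min\{t^2,|t|^3\}$.

\begin{lem}\label{lem:truncation}
Let $Z_1,\dots,Z_n\in\mathcal{L}^2(\mathcal{A},\varphi)$ be free, centered, and self-adjoint. With $T:=\sum_iZ_i$ and $M:=\sum_i\varphi(h(Z_i))$, we have
\begin{align*}
\Delta(\mu_T,\omega)\le C\Big(\Big|\sum_i\varphi(Z_i^2)-1\Big|+M\Big).
\end{align*}
\end{lem}

\begin{proof}
Write $Z_i=Y_i+Q_i$ with $Y_i:=Z_i\,\mathbf{1}_{[-\tau,\tau]}(Z_i)$. For $|t|>\tau$ we have $\max\{1,|t|,t^2\}\le\tau^{-3}h(t)$. Hence each of the sums
\begin{align*}
\sum_i\mu_{|Q_i|}((0,\infty)),\qquad\sum_i\varphi(|Q_i|),\qquad\sum_i\varphi(Q_i^2)
\end{align*}
is at most $\tau^{-3}M$. The mean of $Y_i$ is $-\varphi(Q_i)$, and its variance differs from $\varphi(Z_i^2)$ by $\varphi(Q_i^2)+\varphi(Q_i)^2\le2\varphi(Q_i^2)$. Moreover, $\sum_i\varphi(|Y_i|^3)\le M$. Thus Proposition \ref{prop:BE} gives the asserted bound for $\sum_iY_i$ in place of $T$. Adding the $Q_i$ one at a time increases the distance to $\omega$ by at most $\tau^{-3}M$ in total, by Corollary \ref{cor:slutsky} with $t=0$.
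\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
The sum in Lemma \ref{lem:invertible} is at most $64L_{4n}$, and it tends to zero under \eqref{eq:lindeberg}. This proves both assertions on the existence of $U_n$.

Now let $U_n$ be well-defined and put $\lambda:=L_{4n}^{1/2}$. We may assume $\lambda\le1$. Fix $x\in[-2,2]$ and define
\begin{align*}
D_i:=-\frac x2(X_i^2-\sigma_i^2),\qquad Z_i:=X_i+D_i,\qquad T:=\sum_iZ_i,\qquad Q:=\frac x2(V_n-1)^2.
\end{align*}
Since $T=S_n-\frac x2(V_n^2-1)$, we have
\begin{align*}
V_n^{1/2}(U_n-x)V_n^{1/2}=S_n-xV_n=T+Q-x.
\end{align*}
By Lemma \ref{lem:inertia}, $\mu_n((x,\infty))=\mu_{T+Q}((x,\infty))$. Corollary \ref{cor:slutsky} with $t=\lambda$ therefore gives
\begin{align}\label{eq:final}
\big|\mu_n((x,\infty))-\omega((x,\infty))\big|\le\Delta(\mu_T,\omega)+\frac\lambda\pi+\mu_{|Q|}((\lambda,\infty)).
\end{align}

Each $Z_i$ is a centered function of $X_i$, so the $Z_i$ are free. By \eqref{eq:moments}, we have $\sum_i\varphi(D_i^2)\le\lambda^2$ and $\sum_i\varphi(|X_i|^3)\le\lambda$. The Cauchy--Schwarz inequality and the scalar inequality $h(a+b)\le8|a|^3+4b^2$ yield
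\begin{align*}
\Big|\sum_i\varphi(Z_i^2)-1\Big|\le2\lambda+\lambda^2,\qquad\sum_i\varphi(h(Z_i))\le8\lambda+4\lambda^2.
\end{align*}
Hence $\Delta(\mu_T,\omega)\le C\lambda$ by Lemma \ref{lem:truncation}.

Next, $|Q|\le(V_n-1)^2\le(V_n^2-1)^2$ because $V_n\ge0$. The variables $X_i^2-\sigma_i^2$ are orthogonal, so \eqref{eq:moments} gives $\varphi(|Q|)\le\lambda^2$. By Markov's inequality, $\mu_{|Q|}((\lambda,\infty))\le\lambda$.

Thus the left-hand side of \eqref{eq:final} is at most $C\lambda$ for all $x\in[-2,2]$. For $x>2$ it is at most its value at $2$, and for $x<-2$ at most its value at $-2$, since $\omega$ is carried by $(-2,2)$. This completes the proof.
\end{proof}

\end{document}
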